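# Selecting spectral density matrix models by the cross-validated log likelihood without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuda, Yajima and Tong expanded the cross-validated log likelihood (CVLL) of a smooth spectral density matrix model for Gaussian time series. We obtain an expansion of the same accuracy for stationary ergodic, possibly nonlinear, series of fixed dimension with a positive definite spectral density matrix. The martingale projections of the series must be summable in $L^4$ against a polynomial weight of some order $\gamma>0$. The bandwidth must satisfy $\log^2n\ll m=O(n^\beta)$ with $\beta<\min\{\gamma,2\gamma/(2\gamma+1)\}$. No cumulant condition or mixing rate is needed. The expansion is centred at the quadratic variation of the discrete Fourier transform. For $\beta<4/5$ it gives a necessary and sufficient condition for the Gaussian formula to remain valid. We apply it to graph selection, and show by example that the fourth moment cannot be replaced by all moments of lower order.

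*Keywords:* cross-validation; graphical model; martingale difference; nonlinear time series; self-normalization; stochastic volatility

## 1. Introduction

Let $\{X_t\}$ be a zero-mean, $r$-variate stationary series with spectral density matrix (sdm) $f(\lambda)$. Many structural hypotheses, including uncorrelated subseries, separability and graphical interaction, take the form $f(\lambda)=G(\theta,f(\lambda))$ for a known map $G$. Matsuda, Yajima and Tong (2006), henceforth MYT, proposed choosing among such models by the cross-validated log likelihood (CVLL). Their main result, Theorem 2, states that a correct model satisfies

$$\mathrm{CVLL}(G)=\mathcal L(f)+\frac n{2m}\,\mathrm{AMISE}(G)+o_p\Big(\frac nm\Big).\tag{1}$$

Here $n$ is the sample size, $m$ the bandwidth, $\mathcal L$ the Whittle criterion and $\mathrm{AMISE}(G)$ an explicit constant. They assume a Gaussian series, $f\in C^2$, $G\in C^3$, a root-$n$ consistent estimator of $\theta$, and $m$ of order $n^\beta$ with $1/2<\beta<3/4$.

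The criterion originates in univariate bandwidth selection (Hurvich 1985; Beltrão and Bloomfield 1987), where Robinson (1991) proved its asymptotic optimality. Hsieh and Hurvich (2026) study a local version for linear processes with independent innovations. Tests of constraints on an sdm were developed by Yajima and Matsuda (2009) for Gaussian series, and by Eichler (2008) under summability conditions on higher-order cumulants. Shao and Wu (2007) and Liu and Wu (2010) give limit theorems for spectral estimates when the series is a nonlinear function of independent variables. We know of no version of (1) for nonlinear series.

For such series (1) can be false, even when all moments are finite. The criterion responds to a random matrix function $R(\lambda)$, which we call the realized sdm, and $R$ may approach $f$ slowly. Under a fourth-moment projection condition of the type used by Hannan (1973), and the regularity conditions of Section 3, we prove that

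$$\mathrm{CVLL}(G)=\mathcal L(R)+\{1+o_p(1)\}K_n(G)+\frac n{2m}\,\mathrm{AMISE}(G)+o_p\Big(\frac nm\Big),\tag{2}$$

where $K_n(G)\ge0$ measures how badly the model fits $R$. The formula covers both correct and incorrect models, and it implies the theorem of MYT. For $\beta<4/5$ it determines exactly when (1) holds for all correct models. We also show that (2) can fail for a series having every moment of order below four.

The leading part of the CVLL has degree four in the data, so a variance calculation would involve eight moments. We instead separate the terms with coinciding martingale indices and bound the rest by iterating a self-normalized inequality of Bercu and Touati (2008).

Section 2 recalls the criterion and Section 3 states the theorems. Section 4 treats classes of processes, Section 5 graphical models, and Section 6 open points. The lemmas and the proofs of the theorems occupy Sections 7 and 8.

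## 2. The CVLL criterion

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, $\|\cdot\|_p$ for the $L^p$ norm and $*$ for the conjugate transpose. The dimension $r$ is fixed. Put $N=[n/2]$, $\lambda_j=2\pi j/n$, and $\varphi_j=\varphi(\lambda_j)$ for any function $\varphi$ of frequency. Let

$$W(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-it\lambda},\qquad I(\lambda)=W(\lambda)W(\lambda)^*.$$

Given a weight function $u$ and an even integer $m$, let $w_k$ be proportional to $u(k/m)$ for $0<|k|\le m/2$ and zero otherwise, with $\sum_kw_k=1$. In particular $w_0=0$. For Hermitian matrices, positive definite where necessary, put

$$\ell(x,y)=\log\det y+\operatorname{tr}(xy^{-1}),\qquad D(x,y)=\ell(x,y)-\ell(x,x).$$

On compact sets of positive definite matrices, $D(x,y)$ lies between two positive multiples of $|x-y|^2$. The Whittle criterion is $\mathcal L(\varphi)=\sum_{j=1}^N\ell(I_j,\varphi_j)$.

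**Definition 1 (Cross-validated log likelihood; MYT).** For a model $G$ and an estimator $\hat\theta$,

$$\mathrm{CVLL}(G)=\sum_{j=1}^N\ell(I_j,\hat g_j),\qquad \hat g_j=G\Big(\hat\theta,\sum_kw_kI_{j+k}\Big).$$

The value is $+\infty$ if some $\hat g_j$ is undefined or not positive definite. The finite-dimensional parameter $\theta$ may be absent.

## 3. Asymptotic properties of the CVLL

Let $\{e_t\}$ be a strictly stationary ergodic sequence, not necessarily independent, and let $X_t$ be a fixed measurable function of $(e_{t+s})_{s\in\mathbb Z}$. Put $\mathcal F_s=\sigma(e_t,\,t\le s)$ and $P_s=\mathbb E(\cdot\,|\mathcal F_s)-\mathbb E(\cdot\,|\mathcal F_{s-1})$.

**Assumption 1.** $X_t=\sum_{s\in\mathbb Z}P_sX_t$, and $\alpha_p:=\|P_0X_p\|_4$ satisfies $\sum_{p\in\mathbb Z}(1+|p|)^\gamma\alpha_p<\infty$ for some $\gamma>0$.

**Assumption 2.** $f(\lambda)$ is positive definite for every $\lambda$.

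**Assumption 3.** $u$ is non-negative, even and continuous on $[-1/2,1/2]$, with $\int u=1$. Moreover $m/\log^2n\to\infty$ and $m=O(n^\beta)$, where
$$0<\beta<\beta_\gamma:=\min\{\gamma,\ 2\gamma/(2\gamma+1)\}.$$

**Assumption 4.** $\hat\theta\to\theta_0$ in probability. On a neighbourhood of $\{(\theta_0,f(\lambda)):0\le\lambda\le\pi\}$, the map $G(\theta,y)$, with $y$ Hermitian, has positive definite values and is $\max(2,\lceil\gamma\rceil)$ times continuously differentiable.

Every stationary ergodic martingale difference sequence with four moments satisfies Assumption 1 for all $\gamma$, however persistent its conditional covariance may be. Since $\gamma$ can always be decreased, two derivatives of $G$ suffice when $\beta<4/5$.

Following MYT, we say that $G$ is in *category II* if $G(\theta_0,f(\lambda))=f(\lambda)$ on $[0,\pi]$, and in *category I* otherwise. Let $G'_\lambda$ be the derivative of $G(\theta_0,\cdot)$ at $f(\lambda)$. For Hermitian $x,y$ put $\langle x,y\rangle_\lambda=\operatorname{tr}\{f^{-1}(\lambda)xf^{-1}(\lambda)y\}$, and expand

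$$\langle G'_\lambda y,G'_\lambda y\rangle_\lambda=\sum_{a,b,c,d}\mu_{abcd}(\lambda)\,y_{ab}y_{cd},\qquad \mu_{abcd}=\mu_{cdab}.$$

The constant in (1), given by formula (7) of MYT, is

$$\mathrm{AMISE}(G)=\frac{C_u}{2\pi}\int_0^\pi\sum_{a,b,c,d}\mu_{abcd}\,f_{ad}f_{cb}\,d\lambda,\qquad C_u=\int u^2.\tag{3}$$

We use (3) as the definition in both categories.

Martingale decompositions of the Fourier transform are a familiar tool; see Peligrad and Wu (2010). We need the associated quadratic variation.

**Definition 2 (Realized sdm).** Put

$$R(\lambda)=\sum_{s\in\mathbb Z}\{P_sW(\lambda)\}\{P_sW(\lambda)\}^*,\qquad \bar R(\lambda)=\sum_kw_kR(\lambda+\lambda_k),$$

$$K_n(G)=\sum_{j=1}^ND\big(R_j,\,G(\hat\theta,\bar R_j)\big),\qquad \Delta_n=\sum_{j=1}^ND(R_j,f_j).$$

By Lemma 4 below, $R\to f$ uniformly in probability. Hence $K_n(G)$ and $\Delta_n$ are well defined with probability tending to one.

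**Theorem 1.** *Under Assumptions 1–4, the expansion (2) holds, and*
$$\frac{K_n(G)}n\ \to\ \frac1{2\pi}\int_0^\pi D\big(f(\lambda),G(\theta_0,f(\lambda))\big)\,d\lambda\quad\text{in probability}.$$
*If in addition $u$ is Lipschitz on $[-1/2,1/2]$ and $G$ is three times continuously differentiable, then the $o_p$ terms in (2) are uniform over $n^\epsilon\le m\le n^\beta$, for each $\epsilon\in(0,\beta)$.*

The next theorem determines when $R$ may be replaced by $f$.

**Theorem 2.** *Under Assumptions 1–3 with $\beta<4/5$, the following are equivalent:*

*(a) $\Delta_n=o_p(n/m)$;*

*(b) (1) holds for the unconstrained model $G(y)=y$;*

*(c) (1) holds for every model in category II that satisfies Assumption 4 with $\hat\theta-\theta_0=o_p(m^{-1/2})$.*

The exponent four in Assumption 1 cannot be lowered, whichever power of $n$ is used as the bandwidth.

**Theorem 3.** *There is a bivariate stationary ergodic martingale difference sequence with the following properties. All its moments of order below four are finite, and $f$ is a constant positive multiple of the identity. Thus both $G_0(y)=\operatorname{diag}(y)$ and $G_1(y)=y$ are in category II. If $m\asymp n^\beta$ for any $\beta\in(0,1)$, and $u$ is a Lipschitz weight function as in Assumption 3 with its maximum at $0$, then $K_n(G_0)+K_n(G_1)=o_p(n/m)$ but*
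$$\frac mn\{\mathrm{CVLL}(G_1)-\mathrm{CVLL}(G_0)\}\to-\infty\quad\text{in probability}.$$

Both (1) and (2) would give the limit $C_u/2$ here. Instead, the redundant model is selected with probability tending to one.

**Remark 1.** The uniformity in Theorem 1 covers data-driven bandwidths. Under its conditions, minimize the CVLL over $n^\epsilon\le m\le n^\beta$ and finitely many models with positive AMISE. The chosen pair then minimizes $K_n(G)+n\,\mathrm{AMISE}(G)/(2m)$ up to a factor $1+o_p(1)$.

## 4. Examples of processes

In this section Assumptions 2 and 3 hold with $\beta<4/5$. Put $\mathcal T_p=\{1-p,\dots,n-p\}$ and

$$y_s^{pq}=(P_sX_{s+p})(P_sX_{s+q})^{\mathsf T},\qquad Q_{pq}(l)=\frac1n\sum_{s\in\mathcal T_p\cap\mathcal T_q}y_s^{pq}e^{-is\lambda_l}.$$

Definition 2 and the orthogonality of the projections give

$$R(\lambda)=\frac1{2\pi}\sum_{p,q}e^{-i(p-q)\lambda}Q_{pq}(0),\qquad f(\lambda)=\frac1{2\pi}\sum_{p,q}e^{-i(p-q)\lambda}\,\mathbb Ey_0^{pq}.\tag{4}$$

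**Example 1 (Martingale difference innovations).** Let $X_t=\sum_{p\in\mathbb Z}\Psi_p\varepsilon_{t-p}$, with $r\times r$ matrices satisfying $\sum(1+|p|)^\gamma|\Psi_p|<\infty$. Let $\{\varepsilon_t\}$ be stationary ergodic martingale differences with four moments and covariance matrix $\Sigma$. Then $P_0X_p=\Psi_p\varepsilon_0$, so Assumption 1 holds.

Put $\Psi(\lambda)=\sum\Psi_pe^{-ip\lambda}$, which is invertible by Assumption 2, and $\hat\Sigma=n^{-1}\sum_{t=1}^n\varepsilon_t\varepsilon_t^{\mathsf T}$. The set $\mathcal T_p\cap\mathcal T_q$ differs from $\{1,\dots,n\}$ in at most $2\min(n,|p|+|q|)$ points. Hence, uniformly in $\lambda$,

$$R(\lambda)=(2\pi)^{-1}\Psi(\lambda)\hat\Sigma\Psi(\lambda)^*+O_p(n^{-\min(\gamma,1)}).\tag{5}$$

The error is $o_p(1/m)$. Therefore (a)–(c) of Theorem 2 hold **if and only if** $\hat\Sigma-\Sigma=o_p(m^{-1/2})$. This is automatic for independent and identically distributed (i.i.d.) innovations.

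**Example 2 (Gaussian series).** Let $X_t$ be Gaussian with a twice continuously differentiable periodic sdm. It has the form of Example 1 with i.i.d. standard normal innovations and $\Psi=(2\pi f)^{1/2}$. Since $\Psi\in C^2$, we have $\sum p^4|\Psi_p|^2<\infty$, so Assumption 1 holds for every $\gamma<3/2$. As $\beta_{3/2}=3/4$, Theorem 2 yields (1) for all $\beta<3/4$. This includes the setting of MYT.

**Example 3 (Nonlinear causal series).** Let the $e_t$ be i.i.d. and let $X_t$ be a zero-mean function of $(e_t,e_{t-1},\dots)$. Following Wu (2005), let $\delta_p$ be the $L^4$ norm of the change in $X_p$ when $e_0$ is replaced by an independent copy. Suppose that $\sum(1+p)^\gamma\delta_p<\infty$ for some $\gamma\ge1$.

Jensen's inequality gives $\alpha_p\le\delta_p$. It also shows that replacing $e_{s-k}$ changes $P_sX_{s+p}$ by at most $2\delta_{p+k}$ in $L^4$. Consequently
$$\|P_{s-k}y_s^{pq}\|_2\le2(\delta_{p+k}\delta_q+\delta_p\delta_{q+k}),$$
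which is summable over $p,q,k\ge0$. For fixed $k$ these projections are orthogonal in $s$. So (4) gives $\sup|R-\mathbb ER|=O_p(n^{-1/2})$ and $\sup|\mathbb ER-f|=O(n^{-1})$.

Thus $\Delta_n=O_p(1)$, and conclusion (c) holds. If $\delta_p$ decays geometrically, every $\beta<4/5$ is allowed. Shao and Wu (2007) give conditions for such decay in GARCH-type and nonlinear autoregressive models.

## 5. Application to graphical models

Let $E\subset\{1,\dots,r\}^2$ be a symmetric edge set containing the diagonal, with $M_E$ missing unordered pairs. Let $G_E(y)$ be the positive definite matrix that agrees with $y$ on $E$ and whose inverse vanishes off $E$ (Dempster 1972). Its inverse minimizes $\operatorname{tr}(yz)-\log\det z$ over positive definite $z$ supported on $E$. This function is coercive with a positive definite Hessian, so $G_E$ is well defined and smooth.

Let $E_0$ be the set of pairs at which $f^{-1}$ is not identically zero. This is the partial correlation graph of Dahlhaus (2000); without Gaussianity it describes linear dependence only. The model $G_E$ is in category II exactly when $E\supset E_0$. In that case

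$$\mathrm{AMISE}(G_E)=C_u(r^2-2M_E)/2.\tag{6}$$

This is Theorem 3 of MYT, and the following argument shows that it needs none of their extra assumptions. If $z$ runs through an orthonormal basis for $\langle\cdot,\cdot\rangle_\lambda$, then $\sum_zz_{ab}z_{cd}=f_{ad}f_{cb}$. So the integrand of (3) is the squared Hilbert–Schmidt norm of $G'_\lambda$. Differentiating the equations that define $G_E$ shows that $G'_\lambda$ is the orthogonal projection onto $\{fzf: z\text{ Hermitian and supported on }E\}$. This space has dimension $r^2-2M_E$.

**Corollary 1.** *Under Assumptions 1–3, let $\hat E$ minimize the CVLL over all graphs, and let $\epsilon>0$.*

*(i) If $\mathbb P\{(m/n)K_n(G_{E_0})\le C_u/2-\epsilon\}\to1$, then $\mathbb P(\hat E=E_0)\to1$. This applies whenever $\beta<4/5$ and $\Delta_n=o_p(n/m)$.*

*(ii) If $\beta<4/5$ and $\mathbb P\{(m/n)K_n(G_{E_0})\ge M_{E_0}C_u/2+\epsilon\}\to1$, then $\mathbb P(\hat E=E_0)\to0$.*

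Selection is therefore consistent in Examples 2 and 3. The next two examples show that different kinds of persistent volatility have very different effects.

**Example 4 (Common volatility).** In Example 1, let $\varepsilon_t=\sigma_t\eta_t$. Here $\sigma_t$ is a scalar, $\mathcal F_{t-1}$-measurable, with $\mathbb E\sigma_t^2=1$ and $\mathbb E\sigma_t^4<\infty$. The $\eta_t$ are adapted and i.i.d. with mean zero and four moments, and $\eta_t$ is independent of $\mathcal F_{t-1}$.

Then $\hat\Sigma=c_n\Sigma+O_p(n^{-1/2})$, where $c_n=n^{-1}\sum\sigma_t^2\to1$. By (5) and (16) below, $R$ and $\bar R$ both equal $c_nf+o_p(m^{-1/2})$ uniformly. Since $G_{E_0}(c_nf)=c_nf$, we obtain $K_n(G_{E_0})=o_p(n/m)$.

Hence graph selection is consistent for $\beta<\min(\beta_\gamma,4/5)$, *whatever the memory of the volatility*. Yet (1) fails for the unconstrained model unless $c_n-1=o_p(m^{-1/2})$.

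**Example 5 (Persistent conditional correlation).** Let $\{Z_t\}$ be standard fractional Gaussian noise with Hurst index $H\in(1/2,1)$. Given this sequence, let the $X_t$ be independent bivariate normal with zero means, unit variances and correlation $\operatorname{sign}(Z_t)/2$. Then $X_t$ is a martingale difference sequence with all moments, and $E_0$ has no edge between the two components.

Let $\hat\varrho$ be the uncentred sample correlation. Here $R$ is constant in $\lambda$, so $K_n(G_1)=0$ and $K_n(G_0)=-N\log(1-\hat\varrho^2)$, with $G_0,G_1$ as in Theorem 3. For $m\sim cn^\beta$ with $c>0$ and $0<\beta<1$, Theorem 1 gives
$$\frac{2m}n\{\mathrm{CVLL}(G_0)-\mathrm{CVLL}(G_1)\}=\{1+o_p(1)\}\,m\hat\varrho^2-C_u+o_p(1).$$

The function $\operatorname{sign}(z)-(2/\pi)^{1/2}z$ has Hermite rank above one, so its partial sums have variance $o(n^{2H})$, as in Taqqu (1975). It follows that $n^{1-H}\hat\varrho$ is asymptotically normal with mean zero and variance $1/(2\pi)$. Therefore

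$$\mathbb P(\hat E=E_0)\to\begin{cases}1,&\beta<2-2H,\\ \mathbb P(\chi_1^2<2\pi C_u/c),&\beta=2-2H,\\ 0,&\beta>2-2H.\end{cases}$$

If $H\ge3/4$, selection fails throughout the range $1/2<\beta<3/4$ of MYT. A smaller bandwidth restores consistency.

## 6. Concluding remarks

Under Assumptions 1–4, the implicit penalty $n\,\mathrm{AMISE}(G)/(2m)$ of the CVLL is the same as for Gaussian data. What changes is the matrix function being fitted, which is $R$ in place of $f$. We do not know whether the limit $\beta_\gamma$ is optimal. The results do not cover growing dimension, or an sdm that is unbounded or singular at some frequency.

## 7. Lemmas

Assumptions 1–3 are in force, except that Lemmas 1 and 5 do not need them. The letter $C$ denotes constants, and frequency indices are read modulo $n$. The norm $\|\varphi\|_{C^\gamma}$ controls the derivatives up to order $k=\lceil\gamma\rceil-1$ and the Hölder constant of order $\gamma-k$ of the last one. Put

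$$Y_j=I_j-R_j,\qquad S_j=\sum_kw_kY_{j+k},\qquad R_{j,k}=\sum_s(P_sW_j)(P_sW_k)^*.$$

For fixed $a,b,c,d$, define $F_{jk}$ by

$$Y_{j,ab}Y_{k,cd}=(R_{j,k})_{ad}(R_{k,j})_{cb}+(R_{j,-k})_{ac}(R_{-j,k})_{bd}+F_{jk}.\tag{7}$$

A *string* is a real square-integrable martingale difference sequence $\xi_s$ supported on $n$ consecutive integers. On these integers put $v_s=1+\xi_s^2+\mathbb E(\xi_s^2|\mathcal F_{s-1})$, and elsewhere put $v_s=0$. Let $A=(n^{-1}\sum v_s^2)^{1/4}\ge1$.

For each coordinate $a$ and each $p$ with $\alpha_p>0$, the variables $\xi_s^{a,p}=\alpha_p^{-1}P_sX_{s+p,a}$, $s\in\mathcal T_p$, form a string with $\mathbb EA_{a,p}^4\le9$. Thus $\Xi:=\sum_{a,p}\alpha_pA_{a,p}=O_p(1)$, and

$$W_{j,a}=(2\pi n)^{-1/2}\sum_p\alpha_pe^{-ip\lambda_j}\sum_s\xi_s^{a,p}e^{-is\lambda_j}.\tag{8}$$

We use Burkholder's inequality in the form $\|\sum h_s\xi_s\|_4^2\le C\sum|h_s|^2\|\xi_s\|_4^2$, for non-random $h_s$.

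**Lemma 1.** *Let $\xi^1,\dots,\xi^k$ be strings. Let $h$ be a non-random complex array that vanishes whenever two of its arguments coincide. Put*
$$U=\sum h(s_1,\dots,s_k)\,\xi^1_{s_1}\cdots\xi^k_{s_k},\qquad V=\sum|h(s_1,\dots,s_k)|^2\,v^1_{s_1}\cdots v^k_{s_k}.$$
*For every $K\ge1$ there is $C=C(k,K)$ such that, for $n\ge C$,*
$$\mathbb P\big(|U|^2>CV\log^kn,\ \max_{l,s}v_s^l\le n^K\big)\le n^{-K}.$$

*Proof.* We start from the following form of the inequality of Bercu and Touati (2008). For complex $\mathcal F_{s-1}$-measurable $U_s$ and $x,y>0$,

$$\mathbb P\Big(\Big|\sum U_s\xi_s\Big|\ge x,\ \sum|U_s|^2v_s\le y\Big)\le4e^{-x^2/(4y)}.\tag{9}$$

No integrability of $U_s$ is needed. Indeed, for real $U_s$ and $t$, the bound $e^{z-z^2/2}\le1+z+z^2/2$ and successive conditioning show that $\exp\sum(tU_s\xi_s-t^2U_s^2v_s/2)$ has mean at most one. Markov's inequality, applied to real and imaginary parts, gives (9).

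We argue by induction on $k$, the case $k=0$ being trivial. Restrict $h$ to the supports of the strings and normalize it so that $|h|=1$. On the event $\max v_s^l\le n^K$ we then have $1\le V\le n^{kK}$.

Split $U$ into $k$ parts according to which argument is largest. The first part is $\sum U_s\xi_s^1$, where each $U_s$ is an $\mathcal F_{s-1}$-measurable form of degree $k-1$. Apply the induction hypothesis to these $n$ forms, with $K+2$ in place of $K$. Outside an event of probability $n^{-K-1}$, it gives $\sum|U_s|^2v_s^1\le C'V\log^{k-1}n$.

Now use (9) on each of the $O(\log n)$ events $2^l\le V<2^{l+1}$, with $x^2=C''2^l\log^kn$ and $y=C'2^{l+1}\log^{k-1}n$. Each resulting probability is at most $4n^{-C''/(8C')}$. Take $C''$ large and treat the other parts in the same way. ∎

**Lemma 2.** *Fix non-random collections of vectors $(h_j)$ and arrays $(h_{jk})$, of size at most polynomial in $n$. With probability tending to one, all their members satisfy*
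$$\Big|\sum_jh_jY_j\Big|\le\tau|h|,\qquad\Big|\sum_{j,k}h_{jk}F_{jk}\Big|\le\tau^2|h|,$$
*where $\tau=C(1+\Xi^2)\log n=O_p(\log n)$.*

*Proof.* Discard the terms of (8) with $|p|>n^{10/\gamma}$. By Burkholder's and Minkowski's inequalities, $W_j$ and the $\ell^2$-valued variable $(P_sW_j)_s$ are bounded in $L^4$ and change by $O(n^{-10})$ in $L^4$. Each $Y_j$ and $F_{jk}$ therefore changes by $O(n^{-10})$ in $L^1$. The effect on the two sums is $o_p(1)|h|$, uniformly in $h$.

Polynomially many strings remain. By Markov's inequality their $v_s$ are all at most $n^K$, for some $K$, with probability tending to one. So Lemma 1 applies simultaneously to any polynomial number of forms.

The quantity $Y_j$ is bilinear and $F_{jk}$ is four-linear in the strings, and the factors $e^{\pm ip\lambda_j}$ can be absorbed into $h$. It is therefore enough to treat one pair or one quadruple of strings, and to obtain the bounds $CA_1A_2|h|\log n$ and $CA_1A_2A_3A_4|h|\log^2n$. Put

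$$(z_s^1,z_s^2,z_s^3,z_s^4)=n^{-1/2}\big(\xi_s^1e^{-is\lambda_j},\ \xi_s^2e^{is\lambda_j},\ \xi_s^3e^{-is\lambda_k},\ \xi_s^4e^{is\lambda_k}\big).$$

Square brackets denote sums over a common time, and round brackets sums over distinct times. For example, $[13]=\sum_sz_s^1z_s^3$, $[4]=\sum_sz_s^4$ and $(12)=\sum_{s\ne t}z_s^1z_t^2$. Then $Y_{j,ab}$ corresponds to $(12)$, and $F_{jk}$ corresponds to

$$\begin{aligned}(12)(34)&-[14][23]-[13][24]\\ ={}&(1234)+[13](24)+[14](23)+[23](14)+[24](13)\\&-2\{[123][4]+[124][3]+[134][2]+[234][1]\}+6[1234].\end{aligned}\tag{10}$$

This is an instance of Möbius inversion over partitions (Rota and Wallstrom 1997). It can be checked directly for each pattern of coincidences among the four times.

The support of a string is a complete residue system modulo $n$. Hence, for every residue $l$, the Cauchy–Schwarz inequality gives

$$\sum_{s-t\equiv l}v_s^1v_t^2\le nA_1^2A_2^2.\tag{11}$$

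For a vector $h$ put $\tilde h(s)=\sum_jh_je^{-is\lambda_j}$, so that $\sum_{s\bmod n}|\tilde h(s)|^2=n|h|^2$.

*Distinct times.* The coefficient of $\xi_s^1\xi_t^2$ in $\sum h_j(12)$ is $\tilde h(s-t)/n$ for $s\ne t$. By (11), $V\le A_1^2A_2^2|h|^2$, and Lemma 1 gives the first bound. Parseval's identity in two variables likewise gives $V\le(A_1A_2A_3A_4)^2|h|^2$ for $\sum h_{jk}(1234)$.

*One pair.* The factor $[14]$ depends only on $l=j-k$, and
$$\sum_l|[14]|^2=n^{-1}\sum_s(\xi_s^1\xi_s^4)^2\le A_1^2A_4^2.$$
For fixed $l$, the coefficients of $\sum_jh_{j,j-l}(23)$ have the form just treated, apart from factors of modulus one. This sum is therefore at most $CA_2A_3(\sum_j|h_{j,j-l}|^2)^{1/2}\log n$ in modulus. The Cauchy–Schwarz inequality in $l$ gives the required bound for $\sum h_{jk}[14](23)$. The other three terms are handled identically, grouping by $j+k$ for $[13]$ and $[24]$.

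*A triple.* The product $[123][4]$ depends only on $k$. Put $x_k=\sum_jh_{jk}$, so that $|x|\le n^{1/2}|h|$. Then
$$\sum_{j,k}h_{jk}[123][4]=n^{-2}\sum_s\xi_s^1\xi_s^2\xi_s^3U_s,\qquad U_s=\sum_t\tilde x(s-t)\xi_t^4.$$
Lemma 1 gives $|U_s|^2\le C\log n\sum_t|\tilde x(s-t)|^2v_t^4$ for all $s$. By Young's convolution inequality,
$$\Big(\sum_{s\bmod n}|U_s|^4\Big)^{1/4}\le Cn^{3/4}A_4|x|\log^{1/2}n.$$
Hölder's inequality now bounds the sum by $CA_1A_2A_3A_4|h|\log^{1/2}n$. The other triples are symmetric to this one.

*A quadruple.* We have $|[1234]|\le A_1A_2A_3A_4/n$ and $\sum|h_{jk}|\le n|h|$. This accounts for every term of (10). ∎

A weight function that is merely continuous also requires a bound without logarithms.

**Lemma 3.** *There is a positive variable $\Xi'=O_p(1)$ such that $\|\sum_jh_jY_j/\Xi'\|_3\le C|h|$ for every non-random $h$.*

*Proof.* Let $|h|=1$ and take two of the strings $\xi^{a,p}$. The part of $\sum h_j(12)$ with $t<s$ is
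$$M=n^{-1/2}\sum_sU_s\xi_s^1,\qquad U_s=n^{-1/2}\sum_{t<s}\tilde h(s-t)\xi_t^2.$$
Let $\Upsilon^4$ be the average of $|U_s|^4$ over the support of $\xi^1$. Burkholder's inequality gives $\mathbb E\Upsilon^4\le C$. Also $n^{-1}\sum|U_s|^2v_s^1\le A_1^2\Upsilon^2$. Applying (9) on the events $2^l\le A_1<2^{l+1}$, we obtain, for $x\ge1$,
$$\mathbb P(|M|>xA_1^2)\le\mathbb P(\Upsilon>x^{7/8})+4\sum_{l\ge0}\exp(-4^lx^{1/4}/16)\le Cx^{-7/2}.$$
So $\|M/A_1^2\|_3\le C$. The part with $t>s$ is symmetric.

By (8), $|\sum h_jY_j|\le\sum_{a,b,p,q}\alpha_p\alpha_qA_{a,p}^2M_{abpq}$ for non-negative variables with $\|M_{abpq}\|_3\le C$. Hölder's inequality with weights $\alpha_p\alpha_q$ proves the claim with $\Xi'=(\sum_{a,p}\alpha_pA_{a,p}^3)^{2/3}$. ∎

**Lemma 4.** *(i) $\|f\|_{C^\gamma}<\infty$, $\|\bar R\|_{C^\gamma}\le\|R\|_{C^\gamma}=O_p(1)$, and $R$ and $\bar R$ converge to $f$ uniformly in probability.*

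*(ii) There are random variables $\rho(l)=\rho(-l)$, not depending on $m$, such that $|R_{j,k}|\le\rho(j-k)$ and, whenever $m=o(n)$,*
$$\sum_{l\bmod n}\rho(l)^2=O_p(1),\qquad\sum_{0<|l|\le m}\rho(l)^2=o_p(1).$$

*Proof.* Parseval's identity gives $\mathbb E\sum_l|Q_{pq}(l)|^2\le\alpha_p^2\alpha_q^2$. The mean ergodic theorem gives $Q_{pq}(0)\to\mathbb Ey_0^{pq}$ in $L^2$. Part (i) follows from (4), dominated convergence and $\|e^{i(p-q)\lambda}\|_{C^\gamma}\le C(1+|p|)^\gamma(1+|q|)^\gamma$.

Since $2\pi R_{j,k}=\sum_{p,q}e^{-ip\lambda_j+iq\lambda_k}Q_{pq}(j-k)$, we may take $\rho(l)=\sum_{p,q}|Q_{pq}(l)|$. Minkowski's inequality gives the first bound in (ii). For the second it suffices, by dominated convergence, to prove that $\mathbb E\sum_{0<|l|\le m}|Q_{pq}(l)|^2\to0$ for fixed $p,q$.

Replacing $\mathcal T_p\cap\mathcal T_q$ by $\{1,\dots,n\}$ changes boundedly many terms, which is negligible by Parseval's identity. Constants then contribute nothing at $l\ne0$. By the mean ergodic theorem, for each $\epsilon>0$ we can write
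$$y_s^{pq}-\mathbb Ey_0^{pq}=z_s+x_s-x_{s-1},$$
where $z$ and $x$ are stationary and square integrable and $\|z_0\|_2\le\epsilon$. The expected sum of squares due to $z$ is at most $\epsilon^2$. With $\hat x(l)=n^{-1}\sum_{s=1}^nx_se^{-is\lambda_l}$, the transform of $x_s-x_{s-1}$ is
$$(1-e^{-i\lambda_l})\hat x(l)+n^{-1}e^{-i\lambda_l}(x_n-x_0).$$
Its expected sum of squares over $|l|\le m$ is $O(m^2/n^2)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

The coefficients in our expansions depend on the whole sample. We handle them by a standard multiscale argument based on piecewise polynomial approximation (Birman and Solomjak 1967).

**Lemma 5.** *Let $x\in\mathbb C^N$. Suppose that $|\sum h_jx_j|\le\kappa|h|$ whenever $h$ is a polynomial of degree less than $\gamma$ on an interval of $\{1,\dots,N\}$ and zero elsewhere. Then, for $\varphi\in C^\gamma[0,\pi]$ and $1\le J\le N$,*
$$\Big|\sum_{j=1}^N\varphi_jx_j\Big|\le C\kappa\Big\{\Big(J\sum_{j=1}^N|\varphi_j|^2\Big)^{1/2}+\|\varphi\|_{C^\gamma}\big(n^{1/2}J^{1/2-\gamma}+n^{1-\gamma}\big)\log n\Big\}.$$

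*Proof.* Halve $\{1,\dots,N\}$ repeatedly. Let $\Pi_l$ be the orthogonal projection onto sequences that are polynomials of degree less than $\gamma$ on each of the at most $2^l$ intervals of level $l$. Every $h$ in its range satisfies $|\sum h_jx_j|\le\kappa2^{l/2}|h|$.

Taylor's theorem gives $|\varphi-\Pi_l\varphi|\le C\|\varphi\|_{C^\gamma}n^{1/2}2^{-l\gamma}$, and $\Pi_l$ is the identity once $2^l\ge N$. Choose $l_0$ with $J/2<2^{l_0}\le J$, and write $\varphi=\Pi_{l_0}\varphi+\sum_{l>l_0}(\Pi_l-\Pi_{l-1})\varphi$. Summing the bounds for these $O(\log n)$ terms proves the lemma. ∎

From now on, sums over $j$ run from $1$ to $N$.

**Lemma 6.** *(i) Let $x_j$ be an entry of $Y_j$, or a linear combination of the entries of $S_j$ with bounded non-random coefficients. If $\varphi$ is random with $\|\varphi\|_{C^\gamma}=O_p(1)$, then*
$$\sum_j\varphi_jx_j=o_p\Big(\sum_j|\varphi_j|^2+\frac nm\Big).$$

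*(ii) If $\varphi$ is random with $\|\varphi\|_{C^{\min(\gamma,1)}}=O_p(1)$, then $\sum_j\varphi_jY_{j,ab}S_{j,cd}=o_p(n/m)$.*

*(iii) If $\varphi$ is a fixed continuous function, then*
$$\frac mn\sum_j\varphi_jS_{j,ab}S_{j,cd}=\frac{C_u}{2\pi}\int_0^\pi\varphi f_{ad}f_{cb}\,d\lambda+o_p(1).$$

*These statements are uniform over $n^\epsilon\le m\le n^\beta$ if the bounds on $\varphi$ are.*

*Proof.* (i) For each interval, choose an orthonormal basis of the polynomials in Lemma 5. This gives polynomially many vectors. Convolution with $w$ does not increase the Euclidean norm, so Lemma 2 verifies the hypothesis of Lemma 5 with $\kappa=C\tau$.

Take $J=n^{1-\beta_\gamma}$. Considering $\gamma\ge1/2$ and $\gamma<1/2$ separately shows that $n^{1/2}J^{1/2-\gamma}+n^{1-\gamma}\le2J$. Since $J\log^2n=o(n/m)$, the claim follows.

For (ii) and (iii), consider any array with $|h_{kl}|\le C/m$ that vanishes unless $k$ and $l$ are within distance $m$ modulo $n$. Insert (7) into $\sum h_{kl}Y_{k,ab}Y_{l,cd}$. Each residue of $k+l$ occurs for at most $4m+2$ of these pairs. So the first term of (7) for $k\ne l$, together with the whole second term, contributes at most

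$$C\frac nm\sum_{0<|l|\le m}\rho(l)^2+C\sum_{l\bmod n}\rho(l)^2=o_p\Big(\frac nm\Big).\tag{12}$$

This bound is pathwise, so $h$ may be random.

(ii) Here $h_{j,j+k}=\varphi_jw_k$. The diagonal vanishes because $w_0=0$; this is where cross-validation is used. By (12), only $\sum_j\varphi_jx_j$ remains, with $x_j=\sum_kw_kF_{j,j+k}$.

Lemma 2 verifies the hypothesis of Lemma 5 with $\kappa=C\tau^2m^{-1/2}$. Apply Lemma 5 with exponent $\min(\gamma,1)$ and $J=1$. The result is $O_p\{m^{-1/2}(n^{1/2}+n^{1-\gamma})\log^3n\}$. This is $o_p(n/m)$ because $\beta<\min(\gamma,1)$.

(iii) Here $h_{kl}=\sum_j\varphi_jw_{k-j}w_{l-j}$ is non-random, and $|h|^2\le Cn/m$. By Lemma 2, the terms $F_{kl}$ contribute $O_p\{(n/m)^{1/2}\log^2n\}$. By (12), what remains is
$$\sum_j\varphi_j\sum_kw_k^2\,(R_{j+k})_{ad}(R_{j+k})_{cb}.$$
Now use Lemma 4(i) and $m\sum w_k^2\to C_u$.

For uniformity, include all bandwidths in the collections of Lemma 2, and apply Lemma 4(ii) at the largest bandwidth. ∎

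## 8. Proofs of theorems

**Proof of Theorem 1.** Put $g(\lambda)=G(\hat\theta,\bar R(\lambda))$, and note that $\hat g_j=G(\hat\theta,\bar R_j+S_j)$. Lemma 2 gives $\max_j|S_j|=O_p(m^{-1/2}\log n)=o_p(1)$. By Lemma 4, with probability tending to one, all arguments of $G$ lie in a fixed compact subset of the neighbourhood in Assumption 4, and $R$ is uniformly positive definite.

The chain rule then shows that $g$, $g^{-1}$ and $R^{-1}$ have $C^\gamma[0,\pi]$ norms of order $O_p(1)$. Also $K_n=K_n(G)$ is comparable to $\sum_j|g_j-R_j|^2$. The stated limit of $K_n/n$ follows from uniform convergence.

Since $I_j=R_j+Y_j$, we have the identity

$$\begin{aligned}\mathrm{CVLL}(G)-\mathcal L(R)&=\sum_jD(R_j,\hat g_j)+\sum_j\operatorname{tr}Y_j(g_j^{-1}-R_j^{-1})+\sum_j\operatorname{tr}Y_j(\hat g_j^{-1}-g_j^{-1})\\&=:\Gamma_1+\Gamma_2+\Gamma_3.\end{aligned}\tag{13}$$

*The term $\Gamma_2$.* Lemma 6(i), applied to the entries of $g^{-1}-R^{-1}$, gives $\Gamma_2=o_p(K_n+n/m)$.

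*The term $\Gamma_3$.* Put $\Phi(y)=G(\hat\theta,y)^{-1}$. Let $B_j$ be half the second derivative of $G(\theta_0,\cdot)^{-1}$ at $f_j$. Uniformly in $j$,
$$\hat g_j^{-1}-g_j^{-1}=\Phi'(\bar R_j)S_j+B_j[S_j,S_j]+o_p(1)|S_j|^2.$$
The linear term contributes $o_p(n/m)$ by Lemma 6(ii). So does the remainder, because Lemma 3 and Hölder's inequality give $\sum_j|Y_j||S_j|^2=O_p(n/m)$.

For the quadratic term, divide $\{1,\dots,N\}$ into blocks of length $L$, the last possibly shorter. The contribution of a block with first element $k$ is at most

$$C\Big|\sum Y_j\Big||S_k|^2+C\sum|Y_j|\Big\{|S_j-S_k|(|S_j|+|S_k|)+|B_j-B_k||S_j|^2\Big\},\tag{14}$$

where the sums run over the block. Put
$$\omega=m^{1/2}\max_{0\le l\le L}|w_{\cdot-l}-w|+\max_{|j-k|\le L}|B_j-B_k|.$$
By Lemma 3 and Hölder's inequality, the total of (14) over all blocks, divided by $\Xi'^3$, has mean at most $C(n/m)(L^{-1/2}+\omega)$. By continuity, $\omega\to0$ for each fixed $L$. Letting $L\to\infty$ sufficiently slowly gives $\Gamma_3=o_p(n/m)$.

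*The term $\Gamma_1$.* In category I, $\Gamma_1-K_n=o_p(n)$ and $K_n/n$ has a positive limit, which proves (2).

In category II, both $R_j$ and $\hat g_j$ equal $f_j+o_p(1)$. Hence, uniformly in $j$,
$$D(R_j,\hat g_j)=\{\tfrac12+o_p(1)\}\langle\hat g_j-R_j,\hat g_j-R_j\rangle_{\lambda_j},$$
and the same holds with $g_j$ in place of $\hat g_j$. Moreover,
$$\hat g_j-R_j=(g_j-R_j)+G'_{\lambda_j}S_j+o_p(1)|S_j|.$$
Lemma 6(iii) gives $\sum_j|S_j|^2=O_p(n/m)$ and
$$\sum_j\langle G'_{\lambda_j}S_j,G'_{\lambda_j}S_j\rangle_{\lambda_j}=\frac nm\{\mathrm{AMISE}(G)+o_p(1)\}.$$
Lemma 6(i), applied to the entries of $g-R$, gives
$$\sum_j\langle g_j-R_j,G'_{\lambda_j}S_j\rangle_{\lambda_j}=o_p(K_n+n/m).$$
Thus $\Gamma_1=K_n+n\,\mathrm{AMISE}(G)/(2m)+o_p(K_n+n/m)$, and (2) follows.

*Uniformity.* Every step is uniform over $n^\epsilon\le m\le n^\beta$, except those that use Lemma 3. Under the additional hypotheses, take instead $B_j=\Phi''(\bar R_j)/2$, so that the Taylor remainder is $O(|S_j|^3)$. Take $L=\lceil m^{1/2}\rceil$ and bound (14) by Lemma 2. With probability tending to one, the quadratic term and the remainder contribute at most

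$$C\frac nm\big\{\tau^3(L^{-1/2}+\omega)+\tau^4m^{-1/2}\big\}\tag{15}$$

simultaneously for all $m$. Here $\omega\le C(L/m)^{1/2}+C\|R\|_{C^\gamma}(L/n)^{\min(\gamma,1)}$. So (15) is uniformly $o_p(n/m)$. ∎

**Proof of Theorem 2.** Since $\beta<4/5=\beta_2$, we may replace $\gamma$ by $\min(\gamma,2)$. The symmetry of the weights and Lemma 4(i) then give

$$\sup_\lambda|\bar R(\lambda)-R(\lambda)|=O_p\{(m/n)^\gamma\}=o_p(m^{-1/2}).\tag{16}$$

By Lemma 6(i),

$$\mathcal L(f)-\mathcal L(R)=\Delta_n+\sum_j\operatorname{tr}Y_j(f_j^{-1}-R_j^{-1})=\{1+o_p(1)\}\Delta_n+o_p(n/m).\tag{17}$$

For the unconstrained model, (16) gives $K_n=o_p(n/m)$. Hence (2) and (17) show that (a) and (b) are equivalent.

For a model as in (c), the identity $G(\theta_0,f)=f$ gives
$$|g_j-R_j|\le C\big(|R_j-f_j|+|\bar R_j-R_j|+|\hat\theta-\theta_0|\big).$$
So $K_n\le C\Delta_n+o_p(n/m)$. With (2) and (17), this shows that (a) implies (c). Finally, (b) is a special case of (c). ∎

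**Proof of Corollary 1.** By Theorem 1, the CVLL of a graph in category I exceeds that of $E_0$ by a quantity of order $n$. If $E$ strictly contains $E_0$, then (2), (6) and $K_n(G_E)\ge0$ give, with probability tending to one,
$$\mathrm{CVLL}(G_E)-\mathrm{CVLL}(G_{E_0})\ge\frac nm\Big\{\frac{C_u}2+o_p(1)\Big\}-\{1+o_p(1)\}K_n(G_{E_0}).$$
This proves (i); its last sentence follows from the bound on $K_n$ in the preceding proof. For (ii), compare $E_0$ with the complete graph, for which $K_n=o_p(n/m)$ by (16). ∎

**Proof of Theorem 3.** *The construction.* For $k\ge1$, let $\{\chi_{k,t}\}_t$ be independent stationary Markov chains on $\{0,1\}$. At each step, with probability $1/b_k$, where $b_k=2^{k^2}$, the $k$th chain is redrawn from the Bernoulli$(4^{-k})$ law. Otherwise it stays where it is. Let the $\eta_t$ be i.i.d. uniform on $\{-1,1\}^2$ and independent of the chains. Put
$$X_t=\sigma_t\eta_t,\qquad\sigma_t^2=1+\sum_{k\ge1}2^k\chi_{k,t},\qquad e_t=\big(\eta_t,(\chi_{k,t+1})_{k\ge1}\big).$$

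The sequence $e_t$ is a product of independent mixing sequences, hence ergodic, and $X_t$ is a martingale difference sequence. For $2\le p<4$, the norms $\|2^k\chi_{k,t}\|_{p/2}=2^{k(1-4/p)}$ are summable, so $\mathbb E|X_t|^p<\infty$. Since $\mathbb E\sigma_t^2=2$, the sdm is $1/\pi$ times the identity.

Let $k_n$ be the largest $k$ with $b_k\le n$. For $k>k_n$, the probability that $\chi_{k,t}=1$ for some $1\le t\le n$ is at most $4^{-k}(1+n/b_k)\le2\cdot4^{-k}$. We may therefore work on the event that only $k\le k_n$ contribute. There $1\le\sigma_t^2\le2^{k_n+1}=n^{o(1)}$. All bounds below involving $n^{o(1)}$ hold with probability tending to one.

*The expansion.* Write $\hat x(l)=n^{-1}\sum_{t=1}^nx_te^{-it\lambda_l}$, and let $\nu(l)$ be this transform of $\sigma_t^2$. The diagonal entries of $2\pi R_{j,k}$ equal $\nu(j-k)$. The off-diagonal entries are uniformly $O(n^{-1/2+o(1)})$, by Hoeffding's inequality given the chains.

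In particular, $R=\bar R$ is constant in $\lambda$ and converges to $f$. It lies within $n^{-1/2+o(1)}$ of $\kappa$ times the identity, where $\kappa=\nu(0)/(2\pi)$. Hence $K_n(G_1)=0$ and $K_n(G_0)\le n^{o(1)}$.

Take the two coordinates of $X_t$, $1\le t\le n$, as strings. The proof of Lemma 2 used fourth moments only to truncate (8) and to control $v_s$ and $\Xi$. Here no truncation is needed, and $v_s=1+2\sigma_s^2\le n^{o(1)}$. So the inequalities of Lemma 2 hold with $\tau=n^{o(1)}$.

Apply (13) to the linear maps $G=G_0$ and $G=G_1$. Lemma 2 gives $|\Gamma_2|\le n^{o(1)}$. The terms of $\Gamma_3$ beyond the linear one are $o_p(n/m)$ by (15), now with $B_j$ constant in $j$. Taylor's theorem, with errors of order $n^{1+o(1)}\{m^{-3/2}+(nm)^{-1/2}\}$, then gives
$$\Gamma_1=\frac1{2\kappa^2}\sum_j|G(S_j)|^2+o_p\Big(\frac nm\Big),\qquad\Gamma_3=-\frac1{\kappa^2}\sum_j\operatorname{tr}\{Y_jG(S_j)\}+o_p\Big(\frac nm\Big).$$

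The difference of the two criteria is therefore
$$\kappa^{-2}\sum_j\big(S_{j,12}S_{j,21}-2\operatorname{Re}Y_{j,12}S_{j,21}\big)+o_p(n/m).$$
Insert (7). Its first term is $|\nu(j-k)|^2/(2\pi)^2$. Its second term contributes at most $n^{o(1)}$ in total, and its third at most $n^{o(1)}(n/m)^{1/2}$. Thus

$$\mathrm{CVLL}(G_1)-\mathrm{CVLL}(G_0)=\frac N{\nu(0)^2}\sum_{|l|\le m}\Big\{\sum_kw_kw_{k+l}-2w_l\Big\}|\nu(l)|^2+o_p\Big(\frac nm\Big).\tag{18}$$

We have $\sum_kw_kw_{k+l}\le\max_kw_k=\{u(0)+o(1)\}/m$. So the coefficient in braces is at most $C/m$ for all $l$. For a small fixed $\epsilon>0$ and large $n$, it is at most $-u(0)/(2m)$ when $0<|l|\le\epsilon m$. Since $\nu(0)\to2$, it remains to prove that

$$\sum_{\epsilon m<|l|\le m}|\nu(l)|^2=O_p(1),\qquad\sum_{0<|l|\le\epsilon m}|\nu(l)|^2\to\infty\quad\text{in probability}.\tag{19}$$

*The spectrum of the volatility.* The sequence $x_{k,t}=2^k\chi_{k,t}-2^{-k}$ has mean zero, variance $1-4^{-k}$ and autocorrelations $\varrho_k^{|t|}$, where $\varrho_k=1-1/b_k$. The variables $x_{k,t}-\varrho_kx_{k,t-1}$ are uncorrelated, with variance at most $2/b_k$. For $k\le k_n$, taking transforms gives
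$$|1-\varrho_ke^{-i\lambda_l}|^2\,\mathbb E|\hat x_k(l)|^2\le C/(nb_k).$$
Since $|1-\varrho_ke^{-i\lambda}|^2=b_k^{-2}+4\varrho_k\sin^2(\lambda/2)$, it follows that

$$\mathbb E|\hat x_k(l)|^2\le C\min\Big(\frac{b_k}n,\ \frac n{b_kl^2}\Big),\qquad|l|\le n/2.\tag{20}$$

On our event, $\nu(l)=\sum_{k\le k_n}\hat x_k(l)$ for $l\ne0$. By independence and (20),
$$\sum_{\epsilon m<|l|\le m}\mathbb E\Big|\sum_{k\le k_n}\hat x_k(l)\Big|^2\le C_\epsilon\sum_k\min\Big(\frac{mb_k}n,\frac n{mb_k}\Big).$$
The right side is bounded because $b_{k+1}\ge2b_k$. This proves the first part of (19).

For the second part, let $\mathcal K=\{k:n^{1-2\beta/3}\le b_k\le n^{1-\beta/3}\}$, and put
$$z_t=\sum_{k\in\mathcal K}x_{k,t},\qquad\Lambda=\sum_{k\in\mathcal K}(1-4^{-k})\asymp\sqrt{\log n}.$$
By (20), the sum of $\mathbb E|\hat z(l)|^2$ over $l=0$ and $\epsilon m<|l|\le n/2$ is at most $n^{-\beta/3+o(1)}$.

For $k\in\mathcal K$ and $k'\le k_n$, the sequence $x_{k,t}x_{k',t}$ has variance at most $n^{o(1)}$ and autocorrelations at most $\varrho_k^{|t|}$. This follows from independence if $k\ne k'$, and from the fact that $x_{k,t}^2$ is affine in $\chi_{k,t}$ if $k=k'$. Its sample mean therefore has variance at most $n^{-\beta/3+o(1)}$. Hence both $n^{-1}\sum z_t^2$ and $n^{-1}\sum\sigma_t^2z_t$ equal $\Lambda+o_p(1)$.

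Finally, $\sum_{l\bmod n}|\nu(l)|^2\le n^{o(1)}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\Lambda+o_p(1)=\sum_{l\bmod n}\nu(l)\overline{\hat z(l)}\le\Big(\sum_{0<|l|\le\epsilon m}|\nu(l)|^2\Big)^{1/2}\{\Lambda+o_p(1)\}^{1/2}+o_p(1).$$
Since $\Lambda\to\infty$, this proves (19) and the theorem. ∎
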